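\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\rd{\mathrm{d}}
\def\rT{\mathrm{T}}
\def\Tr{\mathrm{Tr}\,}
\def\diag{\mathrm{diag}}
\def\pos{\mathrm{pos}}
\def\mom{\mathrm{mom}}
\def\eps{\epsilon}
\def\ox{\otimes}
\def\bJ{\mathbf{J}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cM{\mathcal{M}}
\def\sS{\mathsf{S}}
\def\sd{\mathsf{d}}
\def\mR{\mathbb{R}}
\def\mZ{\mathbb{Z}}

\title{Quadratic-Exponential Coherent Quantum Control:\\
NP-Hardness for One Plant and Undecidability for Many Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the complexity of risk-sensitive control of a linear quantum plant by linear time-invariant coherent controllers of arbitrary finite order, with the quadratic-exponential functional (QEF) as the cost. We prove that it is NP-hard to approximate, within a certain constant factor, the critical risk sensitivity beyond which no controller has finite cost. We construct a plant for which every stabilizing controller has an infinite QEF over long time horizons, although two independent copies of the plant have a joint controller with a finite QEF growth rate. Whether some number of copies of a given plant has such a controller is undecidable. These results hold for stable plants, and both for the QEF itself and for the spectral constraint in its frequency-domain form. For the frequency-domain problem alone, we also show that feasibility is PSPACE-hard and can require a controller order exponential in the plant order. All the proofs rest on an embedding of rank-constrained linear matrix inequalities in the second variation of the spectral constraint with respect to the commutator kernel.
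\end{abstract}

\section{Introduction}

Open quantum harmonic oscillators are described by linear quantum stochastic differential equations (QSDEs) \cite{HP}. In coherent control, one such oscillator regulates another through bosonic fields, without measurement, and the coefficients of both obey physical realizability (PR) conditions \cite{JNP,NJP}. A basic question is which parts of classical linear control theory survive in this setting. Coherent $\mathcal H_\infty$ control, for example, can still be solved through matrix equations \cite{JNP,ZP}.

Classical risk-sensitive control \cite{Jac,Wh,BvS} has a complete solution. A stabilizing controller has finite cost at the risk sensitivity $\theta$ if the closed-loop $\mathcal H_\infty$-norm is below $\theta^{-1/2}$, and infinite cost if it is above. Under the usual regularity assumptions, the optimal controller comes from two Riccati equations \cite{GD}. Feasibility is a convex problem \cite{GA}, the order of the plant suffices for the controller, and nothing is gained by controlling independent plants jointly.

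A quantum counterpart of this cost is the quadratic-exponential functional (QEF). It bounds tail probabilities \cite{VPJ18} and can be computed in the frequency domain and in state space \cite{VPJ21,VP22}. (It differs from the time-ordered cost of James \cite{Jam}, which is not treated here.) Vladimirov and Petersen \cite{VP} posed the minimization of the QEF growth rate over coherent controllers, following a measurement-based version in \cite{VJP}. They derived first-order optimality conditions and proposed iterative procedures. These start from an \emph{admissible} controller, which satisfies a spectral constraint that replaces the $\mathcal H_\infty$ bound. Their work leaves open how to find such a controller, and whether the problem has a global solution of the classical kind, at least when the controller order is free.

The present paper rules out an efficient solution of that kind, unless P${}={}$NP. Controllers are linear, time-invariant and of arbitrary finite order throughout. We prove the following for stable plants with rational coefficients.
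\begin{enumerate}
\item There is a constant $\gamma>0$ such that it is NP-hard to distinguish plants with a finite-cost controller at $\theta=1$ from plants with no such controller at any $\theta\geq1-\gamma$ (Theorem~\ref{th:NP}).
\item A plant can have no finite-cost controller while two independent copies of it have a joint one (Theorem~\ref{th:two}). It is undecidable whether some number of copies has one (Theorem~\ref{th:undec}).
\item The existence of an admissible controller for a single plant is PSPACE-hard to decide, and the least order of such a controller can be exponential in the plant order (Theorem~\ref{th:order}).
\end{enumerate}
The first two statements hold both for the frequency-domain problem of \cite{VP} and for the exponential moments themselves. The third concerns the frequency-domain problem only.

The difficulty comes from the cost. A quantum controller changes the commutators of the penalized variables, and these enter the spectral constraint through the function $z\cot z$. The second variation of this matrix function is indefinite, with arbitrarily many positive and negative squares. The constraint can therefore bound the controller gain from below as well as from above. We show that it can impose an arbitrary linear matrix inequality (LMI) on the Gram matrix of the gain, whose rank is limited by the number of control channels.

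Earlier hardness results for linear feedback synthesis typically rely on a restriction of the controller, such as decentralization \cite{BT} or static output feedback \cite{Lof,ACNT}. Here the controller is centralized and its order is free. Nurdin, James and Petersen \cite{NJP} reduced fixed-order coherent LQG control \emph{to} a rank-constrained LMI; our reduction runs in the opposite direction. Encoding sparsity by the rank of a diagonal matrix is standard \cite{RFP}, and our use of property (T) follows the constructions of classical and quantum expanders \cite{Mar,Har}. The two-copy effect is analogous to superactivation of channel capacity \cite{SY} and to quantum hedging \cite{MW}. Undecidability is deduced from $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY,BCV}, which has been applied to channel capacities in \cite{BMZ}.

Section~\ref{sec:prob} specifies the control problem. Section~\ref{sec:var} analyses the second variation of the spectral constraint, and Section~\ref{sec:emb} uses it to turn an LMI into a plant. Sections~\ref{sec:NP}--\ref{sec:order} prove the three statements above. Section~\ref{sec:conc} concludes. The appendices treat finite-horizon moments and the realization of passive controllers.

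\section{Coherent quantum risk-sensitive control problem}\label{sec:prob}

As in \cite{VP}, the plant and the controller are governed by the QSDEs
\begin{align}
\rd x&=Ax\,\rd t+B\,\rd w+E\,\rd\eta, & \rd y&=Cx\,\rd t+D\,\rd w,\label{plant}\\
\rd\xi&=a\xi\,\rd t+b\,\rd\omega+e\,\rd y, & \rd\eta&=c\xi\,\rd t+d\,\rd\omega.\label{ctrl}
\end{align}
Here $w$, $\omega$ are independent vacuum quantum Wiener processes with Ito matrices $I+iJ$. Each field consists of position-momentum pairs, and $J$ always denotes the commutation matrix of the field on which it acts. With the positions listed first,
\[
J=\bJ\ox I,\qquad \bJ:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
The matrices $D$, $d$ select some of the pairs. The system variables satisfy $[x,x^\rT]=2i\Theta_1$ and $[\xi,\xi^\rT]=2i\Theta_2$ with nonsingular real antisymmetric $\Theta_1$, $\Theta_2$. The PR conditions, equivalent to the parameterization by energy and coupling matrices in \cite{VP}, are
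\begin{align}
A\Theta_1+\Theta_1A^\rT+BJB^\rT+EJE^\rT&=0, & C\Theta_1+DJB^\rT&=0,\label{PR1}\\
a\Theta_2+\Theta_2a^\rT+bJb^\rT+eJe^\rT&=0, & c\Theta_2+dJb^\rT&=0.\label{PR2}
\end{align}
A \emph{controller} is any system (\ref{ctrl}) satisfying (\ref{PR2}). Its order $\nu:=\dim\xi$ and the dimension of $\omega$ are arbitrary. If $a$ is Hurwitz, then (\ref{PR2}) implies that, on the imaginary axis,
\begin{equation}\label{HJH}
HJH^*+H_\omega JH_\omega^*=J,\qquad H(s):=c(sI-a)^{-1}e,\quad H_\omega(s):=c(sI-a)^{-1}b+d.
\end{equation}

The criterion process is $Z:=Nx$, and the real matrix $N$ is regarded as part of the plant. This is the case of \cite{VP} with zero weight on the controller output. By \emph{$q$ copies} of a plant we mean the direct sum of $q$ replicas with independent noises and a stacked criterion process. A controller for them has access to all their inputs and outputs.

A controller is \emph{stabilizing} if the closed-loop dynamics matrix is Hurwitz. The closed-loop system is then taken in its invariant Gaussian state. Let $F$ be the transfer function from $(w,\omega)$ to $Z$. The real and imaginary parts of the covariance function of $Z$ have the Fourier transforms
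\[
\Phi(\lambda):=F(i\lambda)F(i\lambda)^*,\qquad \Psi(\lambda):=F(i\lambda)JF(i\lambda)^*.
\]
Let $\cP_T$, $\cL_T$ be the compressions to $L^2[0,T]$ of the Fourier multipliers $\Phi$, $\Psi$. The QEF and the frequency-domain cost are
\[
\Xi_{\theta,T}:=\mathbf E\exp\Big(\frac\theta2\int_0^TZ^\rT Z\,\rd t\Big),\qquad
\Upsilon_\theta:=-\frac1{4\pi}\int_\mR\ln\det\big(\cos(\theta\Psi)-\theta\Phi\,\mathrm{sinc}(\theta\Psi)\big)\rd\lambda .
\]
The problem of \cite{VP} is to minimize $\Upsilon_\theta$ over the \emph{admissible} controllers. These are the stabilizing controllers such that $\ker\cL_T=\{0\}$ for all large $T$ and
\begin{equation}\label{spec}
\theta\sup_{\lambda\in\mR}\lambda_{\max}\big(\Phi(\lambda)\,g(\theta\Psi(\lambda))^{-1}\big)<1,\qquad g(z):=z\cot z .
\end{equation}
The cost $\Upsilon_\theta$ was obtained in \cite{VPJ21} as the growth rate of $\ln\Xi_{\theta,T}$. We do not use that identification. Instead, we separate the following two cases, each of which covers both formulations.

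\begin{definition}
A plant is \emph{strongly feasible} at $\theta$ if some controller is admissible and satisfies $\sup_{T>0}T^{-1}\ln\Xi_{\theta,T}<\infty$. It is \emph{strongly infeasible} at $\theta$ if every stabilizing controller violates (\ref{spec}) and has $\Xi_{\theta,T}=\infty$ for all large $T$.
\end{definition}

The \emph{critical risk sensitivity} $\theta_*$ is the supremum of those $\theta$ for which an admissible controller exists. Our statements about $\theta_*$ remain true if it is defined through finiteness of the growth rate.

For real $x$ we have $g(ix)=x\coth x$, so that
\begin{equation}\label{g1}
1\leq g(ix)\leq1+|x|.
\end{equation}
The function $\vartheta\mapsto g(i\vartheta x)/\vartheta$ decreases on $(0,\infty)$, with derivative $-x^2/\sinh^2(\vartheta x)$. Integration from $\vartheta$ to $1$ gives, for $0\leq\vartheta\leq1$,
\begin{equation}\label{g2}
g(i\vartheta x)-\vartheta g(ix)\leq1-\vartheta\quad(x\in\mR),\qquad
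g(i\vartheta x)-\vartheta g(ix)\geq\tfrac12(1-\vartheta)\quad(|x|\leq1).
\end{equation}

\begin{lemma}\label{lem:crit}
Let the controller be stabilizing, and let $\varkappa>0$.
\begin{enumerate}
\item[(i)] If (\ref{spec}) holds, or if $\Xi_{\theta,T}<\infty$ for arbitrarily large $T$, then
\begin{equation}\label{weak}
\theta\Phi(\lambda)\preceq g(\theta\Psi(\lambda)),\qquad\lambda\in\mR.
\end{equation}
\item[(ii)] If $g(\theta\Psi(\lambda))-\theta\Phi(\lambda)\succeq\varkappa I$ for all $\lambda$, then (\ref{spec}) holds.
\item[(iii)] If $g(\theta\cL_T)-\theta\cP_T\succeq\varkappa I$ for all $T$, then $\sup_{T>0}T^{-1}\ln\Xi_{\theta,T}<\infty$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:A}. By (i), a plant is strongly infeasible if no stabilizing controller satisfies (\ref{weak}).

\section{Second variation of the spectral constraint}\label{sec:var}

Write $g(z)=\sum_{j\geq0}g_jz^j$ and $\hat g(z):=(g(z)-1)/z$. The odd coefficients vanish, $g_0=1$, and
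\begin{equation}\label{gj}
g_{2j}=-2\sum_{l\geq1}(\pi l)^{-2j}\quad(j\geq1),\qquad\text{so that}\quad|g_j|\leq4\pi^{-j}.
\end{equation}

\begin{lemma}\label{lem:exp}
Let $\Psi=\left[\begin{smallmatrix}\Psi_0&-V^*\\V&Y\end{smallmatrix}\right]$ be a skew-adjoint Hilbert space operator whose blocks have norms at most $\frac12$. Put $\varrho:=\|Y\|+\|V\|^2$. Then, with absolute constants in the remainders,
\begin{gather*}
g(\Psi)_{11}=g(\Psi_0)-\sum_{i,j\geq0}g_{i+j+2}\Psi_0^iV^*V\Psi_0^j+O(\|V\|^2\varrho),\\
g(\Psi)_{21}=V\hat g(\Psi_0)+O(\|V\|\varrho),\qquad g(\Psi)_{22}=I+O(\varrho).
\end{gather*}
\end{lemma}

\begin{proof}
For $j\geq1$, a block of $\Psi^j$ is a sum of $2^{j-1}$ products of $j$ blocks of $\Psi$. In the $(1,1)$ block, each product that is not displayed contains either four off-diagonal factors, or two of them and a factor $Y$. Its norm is at most $2^{4-j}\|V\|^2\varrho$. In the $(2,1)$ block, each omitted product contains three off-diagonal factors, or one and a factor $Y$. In the $(2,2)$ block, each contains two off-diagonal factors or a factor $Y$. Summation over $j$ using (\ref{gj}) gives the three bounds.
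\end{proof}

Fix an integer $\sigma\geq1$ and put $r:=2\sigma+2$. Let $\mu:=\diag(2^{-2},3^{-2},\ldots,(\sigma+2)^{-2})$, and let $u_0\in\mR^{\sigma+1}$ be the unit vector with equal positive entries. Define
\begin{equation}\label{gadget}
\psi:=\bJ\ox\mu,\qquad|\psi|=I_2\ox\mu,\qquad u:=\begin{bmatrix}u_0\\0\end{bmatrix},\qquad
\varphi:=g(\psi)-\tfrac12(I_r-uu^\rT).
\end{equation}
The matrix $\varphi$ is real and symmetric, and $\varphi-|\psi|\succeq\frac14I$ by (\ref{g1}). The pair $(\varphi,\psi)$ satisfies (\ref{weak}) at $\theta=1$, with equality only in the direction $u$. In that direction, the second-order term of Lemma~\ref{lem:exp} is governed by the symmetric bilinear form
\[
\kappa(z,\tilde z):=\sum_{i,j\geq0}g_{i+j+2}\,(u^\rT\psi^iz)(\tilde z^\rT\psi^ju),\qquad z,\tilde z\in\mR^r .
\]

\begin{lemma}\label{lem:sig}
Let $\varsigma_j:=1$ for $1\leq j\leq\sigma$ and $\varsigma_j:=-1$ for $\sigma<j\leq2\sigma$. There are vectors $u_1,\ldots,u_{2\sigma}\in\mR^r$, computable from $\sigma$ to any accuracy, such that
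\[
u_j^\rT u=0,\qquad u_j^\rT\hat g(\psi)u=0,\qquad\kappa(u_i,u_j)=\varsigma_j\delta_{ij}.
\]
\end{lemma}

\begin{proof}
Split $z=(z',z'')$ into halves. Then
\[
u^\rT\psi^{2i}z=u_0^\rT(-\mu^2)^iz',\qquad u^\rT\psi^{2i+1}z=u_0^\rT(-\mu^2)^i\mu z'',\qquad z^\rT\psi^ju=(-1)^ju^\rT\psi^jz .
\]
Only terms with $i+j$ even contribute to $\kappa$. Substituting (\ref{gj}) and summing the geometric series yields
\[
\kappa(z,z)=2\sum_{l\geq1}\big(u_0^\rT(\pi^2l^2I+\mu^2)^{-1}\mu z''\big)^2
-2\sum_{l\geq1}\pi^2l^2\big(u_0^\rT(\pi^2l^2I+\mu^2)^{-1}z'\big)^2 .
\]
The diagonal entries of $\mu$ are distinct and positive. Hence, for a nonzero vector $z'$, the rational function $s\mapsto u_0^\rT(sI+\mu^2)^{-1}z'$ has finitely many zeros. It follows that $\kappa$ is positive definite on $\{z'=0\}$ and negative definite on $\{z''=0\}$. These two subspaces are $\kappa$-orthogonal and have dimension $\sigma+1$.

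The vector $u$ lies in the second subspace. Since $\hat g$ is odd, $\hat g(\psi)u$ lies in the first. The two orthogonality requirements thus impose one linear condition on each subspace. The Gram--Schmidt procedure for $\kappa$ and $-\kappa$ in the remaining $\sigma$-dimensional subspaces gives the vectors.
\end{proof}

\section{A quantum plant for a rank-constrained matrix inequality}\label{sec:emb}

An \emph{LMI of width} $\sigma$ is an inequality for a Hermitian matrix $P$ of order $n$ of the form
\begin{equation}\label{LMI}
\cS(P):=\sum_{j=1}^{2\sigma}\varsigma_jS_jPS_j^\rT\ \preceq\ \Gamma(t):=(1-t)\Gamma_0+t\Gamma_1 .
\end{equation}
Here $S_j\in\mZ^{m\times n}$, the matrices $\Gamma_0,\Gamma_1\in\mZ^{m\times m}$ are diagonal, and $t\in[0,1]$ is a parameter. Several LMIs can be stacked block diagonally, and their widths then add. We always assume that the first block is $P\preceq I_n$. For $P$ of order $nq$, the data are replaced with $S_j\ox I_q$ and $\Gamma(t)\ox I_q$ without changing the notation.

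Let $k>0$ be an even integer, let $1/\tau$ be a positive integer, and let $M\geq2$ be an integer bounding the operator norms of $S_j$, $\Gamma_0$, $\Gamma_1$. Put $t(v):=v^2/(1+v^2)$.

\begin{theorem}\label{th:emb}
There is an integer $c_\sigma$, computable from $\sigma$, with the following property for $\eps:=\tau M^{-c_\sigma}$. From the above data one can compute a PR plant with rational matrices, Hurwitz $A$ and $2n+k+9rm$ variables. For fixed $\sigma$, this takes time polynomial in $m,n,k,1/\eps$. For every $q\geq1$, the following hold, where $R$ denotes a proper stable real-rational $(kq\times nq)$-matrix function and $P(v):=R(iv)^*R(iv)$.
\begin{enumerate}
\item[(a)] Suppose a stabilizing controller of order $\nu$ for $q$ copies satisfies (\ref{weak}) at some $\theta\geq1-\eps^5$. Then there is a strictly proper $R$ of McMillan degree at most $\nu$ such that
\[
\cS(P(v))\preceq\Gamma(t(v))+\tau I,\qquad0\leq v\leq2 .
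\]
\item[(b)] Suppose some $R$ satisfies $\cS(P(v))\preceq\Gamma(t(v))+\frac\tau4I$ for all $v\in\mR$. Then $q$ copies have an admissible controller at $\theta=1$.
\item[(c)] If in (b) the function $R$ is constant and $\Gamma_0=\Gamma_1$, then $q$ copies are strongly feasible at $\theta=1$, with a controller of order $kq$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, $O(\alpha)$ denotes a quantity of norm at most $M^c\alpha$, where $c$ is computable from $\sigma$ alone. In particular, it does not depend on $m,n,k,q,T$ or the controller. We take $c_\sigma$ so large that each of the finitely many terms $O(\eps)$ below is a sufficiently small fraction of $\tau$.

\emph{Step 1: the plant.} Let $\Theta_1:=\frac12J$, and consider
\begin{align*}
\rd x_1&=-x_1\rd t+\rd w_1, & \rd y&=-2x_1\rd t+\rd w_1,\\
\rd x_2&=-x_2\rd t+\rd\eta, & \rd x_3&=-x_3\rd t+\rd w_3,\\
\rd x_j&=-x_j\rd t+\rd w_j, & \rd\tilde x_j&=-\eps^4\tilde x_j\rd t+\eps^2(\rd w_j-2x_j\rd t),\qquad j=4,5 .
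\end{align*}
The dimensions of $x_1$, $x_2$, $x_3$ are $2n$, $k$, $rm$, and the other four vectors have dimension $2rm$. Substitution verifies (\ref{PR1}), and $A$ is Hurwitz. Since $y$ does not depend on $\eta$, a controller is stabilizing if and only if $a$ is Hurwitz.

Put $G(s):=1/(s+1)$ and $\ell(\lambda):=|G(i\lambda)|^2=1/(1+\lambda^2)$. The processes
\[
z_4:=\frac{\eps^4x_4-\eps^2\tilde x_4}{1+\eps^4},\qquad z_5:=\frac{x_5+\eps^2\tilde x_5}{1+\eps^4}
\]
are obtained from $w_4$, $w_5$ by the filters $\frac{\eps^4}{s+\eps^4}G(s)$ and $\frac{s}{s+\eps^4}G(s)$. Their squared gains are $(1-t)\ell$ and $t\ell$, where $t=t(\lambda/\eps^4)$. Define
\[
\sS:=\sum_{j=1}^{2\sigma}u_j\ox S_j,\qquad
N_j:=\Big((\varphi-|\psi|)\ox I_m-\eps^4uu^\rT\ox(\Gamma_j+\tfrac\tau2I_m)\Big)^{1/2},\quad j=0,1 .
\]
The matrices under the root are at least $\frac18I$. With superscripts marking the position and momentum halves of a vector, the criterion process $Z=(Z_1,Z_2)$ is
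\begin{equation}\label{Z}
Z_1:=(|\psi|^{1/2}\ox I_m)x_3+N_0z_4^\pos+N_1z_5^\pos+\eps\,\sS x_1^\mom,\qquad Z_2:=4\eps x_2 .
\end{equation}
The irrational weights $u_j$, $N_0$, $N_1$ will be rounded in Step 5.

\emph{Step 2: the closed-loop spectra.} Take a stabilizing controller for $q$ copies. Split $H=[H_\pos\ H_\mom]$ according to the halves of $y$. The transfer function from $w_1$ to $y$ is the all-pass factor $\frac{s-1}{s+1}$. At $s=i\lambda$, put
\[
[W\ \ W']:=4\,\frac{s-1}{s+1}[H_\pos\ H_\mom],\qquad\Sigma:=HH^*+H_\omega H_\omega^*,\qquad
\tilde\Gamma:=\Gamma(t(\lambda/\eps^4))+\tfrac\tau2I .
\]
Each of the last three terms of $Z_1$ involves only positions or only momenta, so none of them contributes to $\Psi_{11}$. Using (\ref{HJH}) for $\Psi_{22}$, we obtain
\begin{equation}\label{spectra}
\Psi=\ell\begin{bmatrix}\psi\ox I&-\eps^2\sS W^*\\\eps^2W\sS^\rT&16\eps^2J\end{bmatrix},\qquad
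\Phi=\ell\begin{bmatrix}\varphi\ox I-\eps^4uu^\rT\ox\tilde\Gamma+\eps^2\sS\sS^\rT&\eps^2\sS W'^*\\\eps^2W'\sS^\rT&16\eps^2\Sigma\end{bmatrix}.
\end{equation}
Lemma~\ref{lem:sig} gives
\begin{gather}
\sS^\rT(u\ox I)=0,\qquad\sS^\rT(\hat g(\psi)u\ox I)=0,\label{id1}\\
\sum_{i,j\geq0}g_{i+j+2}\,(u^\rT\psi^i\ox I)\,\sS P\sS^\rT(\psi^ju\ox I)=\cS(P)\quad\text{for every }P.\label{id2}
\end{gather}

\emph{Step 3: proof of (a).} Let $0\leq\lambda\leq2\eps^4$, and write $\tilde\Phi:=\Phi/\ell$, $\tilde\Psi:=\Psi/\ell$. Since $\theta\ell\geq1-O(\eps^5)$, the inequality (\ref{weak}), the monotonicity of $g(i\vartheta x)/\vartheta$ and (\ref{g2}) imply
\begin{equation}\label{nec}
\tilde\Phi\preceq g(\tilde\Psi)+O(\eps^5)I .
\end{equation}
We first bound the controller gain, which is not assumed small. Since $16\Sigma\succeq WW^*$, it follows from (\ref{nec}) and (\ref{g1}) that
\[
\eps^2\|W\|^2\leq\|\tilde\Phi_{22}\|\leq2+O(\eps^2)\|W\| .
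\]
Hence
\begin{equation}\label{apriori}
\eps\|W\|\leq2,\qquad\|\tilde\Phi_{22}\|\leq3 .
\end{equation}
Lemma~\ref{lem:exp} therefore applies to $\tilde\Psi$, with $V=\eps^2W\sS^\rT=O(\eps)$ and $\varrho=O(\eps^2)$. Put $P:=W^*W$ and compress the $(1,1)$ block of (\ref{nec}) by the isometry $u\ox I$. By (\ref{id1}), (\ref{id2}) and $u^\rT\varphi u=u^\rT g(\psi)u$,
\[
\eps^4\cS(P)\preceq\eps^4\tilde\Gamma+O(\eps^6\|P\|+\eps^5)I .
\]
The first block of this inequality gives $\|P\|\leq\frac32+O(\eps)(1+\|P\|)$, so $\|P\|\leq2$. The whole inequality then gives $\cS(P)\preceq\tilde\Gamma+\frac\tau2I$. This proves (a) with $R(s):=4H_\pos(\eps^4s)$.

\emph{Step 4: proof of (b) and (c).} The first block of the LMI gives $\|R\|_\infty^2\leq\frac54$. Set
\[
H_\pos(s):=-\tfrac14G(s)R(s/\eps^4),\qquad H_\mom:=-JH_\pos .
\]
Then $HJ=JH$ and $\|H\|_\infty<1$. By Lemma~\ref{lem:pass}, some stabilizing controller has this $H$ and $\Sigma=I$, and its order is $kq$ if $R$ is constant. For this controller, $\ell W=G(i\lambda)^3R(i\lambda/\eps^4)$ and $W'=-JW$.

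Let $\mathcal J:=\diag(\bJ\ox I,J)$, partitioned as in (\ref{spectra}). The matrix $\mathcal J^\rT\Psi/\ell$ has the diagonal blocks $|\psi|\ox I$ and $16\eps^2I$, and its off-diagonal blocks are $O(\eps^2)$. Its Hermitian part is therefore positive definite. By the Plancherel theorem, $\mathrm{Re}\langle\mathcal Jf,\cL_Tf\rangle>0$ for $f\neq0$, so $\ker\cL_T=\{0\}$ for every $T$.

It remains to verify the hypotheses of Lemma~\ref{lem:crit}(ii) and, in case (c), of Lemma~\ref{lem:crit}(iii). One calculation does both. For (ii), fix $\lambda$, let $\hat\ell:=\ell(\lambda)$ and $\hat G:=G(i\lambda)^3$, and write $R$ for $R(i\lambda/\eps^4)$. For (iii), let $\hat\ell$, $\hat G$ be the compressions to $L^2[0,T]$ of these two scalar multipliers, and write $\Phi$, $\Psi$ for $\cP_T$, $\cL_T$.

In either case, $R$ and $\tilde\Gamma$ are constant matrices with $\tilde\Gamma-\cS(R^*R)\succeq\frac\tau4I$. The operator $\Psi$ is as in Lemma~\ref{lem:exp}, with
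\[
\Psi_0=\psi\ox I\ox\hat\ell,\qquad V=\eps^2R\sS^\rT\ox\hat G,\qquad Y=16\eps^2J\ox\hat\ell .
\]
Also, $0\preceq\hat\ell\preceq1$ and $\|\hat G\|\leq1$. The bound $|1-G^3|\leq3|1-G|=3\sqrt{1-\ell}$ gives
\begin{equation}\label{Ghat}
\|(1-\hat G)h\|\leq3\|(1-\hat\ell)^{1/2}h\|\quad\text{for all }h.
\end{equation}
Write $g(\Psi)-\Phi=\Delta_0+\Delta_1$, where $\Delta_0:=\diag(g(\Psi_0)-\varphi\ox I\ox\hat\ell,\ I)$. Lemma~\ref{lem:exp} and (\ref{spectra}) show that $\Delta_1=O(\eps^2)$. Decompose an arbitrary vector as $f=f_0+f_1$, where $f_0=(u\ox h,0)$ and $f_1$ is orthogonal to all vectors of that form. Put
\[
\delta^2:=\|f_1\|^2+\|(1-\hat\ell)^{1/2}h\|^2 .
\]
By (\ref{g2}) and (\ref{gadget}), $g(\vartheta\psi)-\vartheta\varphi\succeq\frac12(I-uu^\rT)+\frac12(1-\vartheta)uu^\rT$ for $0\leq\vartheta\leq1$. The spectral theorem for $\hat\ell$ then gives $\langle f,\Delta_0f\rangle\geq\frac12\delta^2$.

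By (\ref{Ghat}), $\|h-\hat G\hat\ell^jh\|\leq(j+3)\delta$. Since $\|\psi\|=\frac14$, it follows that, uniformly in $j\geq0$,
\[
V\Psi_0^j(u\ox h)=\eps^2R\sS^\rT(\psi^ju\ox h)+O(\eps^2\delta).
\]
Insert this into Lemma~\ref{lem:exp} and use (\ref{id1}), (\ref{id2}). The result is
\begin{gather*}
\Delta_1f_0=O(\eps^2\delta+\eps^4\|h\|),\\
\langle f_0,\Delta_1f_0\rangle=\eps^4\langle h,(\tilde\Gamma-\cS(R^*R))h\rangle+O(\eps^4\delta\|h\|+\eps^6\|h\|^2).
\end{gather*}
We have $\|f_1\|\leq\delta$, $2\eps^4\delta\|h\|\leq\eps^2\delta^2+\eps^6\|h\|^2$ and $\|f\|^2\leq\delta^2+\|h\|^2$. Consequently,
\begin{equation}\label{margin}
\langle f,(g(\Psi)-\Phi)f\rangle\geq\big(\tfrac12-O(\eps^2)\big)\delta^2+\big(\tfrac\tau4-O(\eps^2)\big)\eps^4\|h\|^2\geq\tfrac\tau8\eps^4\|f\|^2 .
\end{equation}
This is uniform in $\lambda$ and $T$, so Lemma~\ref{lem:crit} yields (b) and (c).

\emph{Step 5: rounding.} Replace the entries of $u_j$, $N_0$, $N_1$ with multiples of $\eps^6$ within $\eps^6$ of them. Up to a permutation, $N_0$ and $N_1$ are block diagonal with blocks of order $r$, and we keep this zero pattern. The rounding then takes the stated time. It changes the transfer function to $Z_1$ by $O(\eps^6)\sqrt\ell$ and leaves $Z_2$ unchanged.

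The matrix $\Psi$ keeps the form (\ref{spectra}) with the rounded $\sS$, and $\Phi_{22}$ is unchanged. Thus the proofs of (\ref{apriori}) and of $\ker\cL_T=\{0\}$ are unaffected. In both Steps 3 and 4 we have $F=O(\sqrt\ell)$, so $\Phi/\ell$ and $\Psi/\ell$ change by $O(\eps^6)$. By (\ref{gj}), $g$ is Lipschitz on operators of norm at most $2$. These changes are therefore absorbed by the remainder in (\ref{nec}) and by the margin in (\ref{margin}).
\end{proof}

The following lemma puts scalar linear inequalities in the form (\ref{LMI}).

\begin{lemma}\label{lem:lin}
Let $L\in\mZ^{m\times n}$ have all absolute row and column sums at most $\Delta$. There is a map $\cS_L$ of width $\Delta$, with coefficients of norm at most one, such that the $i$th diagonal block of $\cS_L(P)$ is $\sum_jL_{ij}P_{jj}$. Here $P_{jj}$ are the diagonal blocks of $P$. If $P$ is block diagonal, then so is $\cS_L(P)$.
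\end{lemma}

\begin{proof}
By K\"onig's edge colouring theorem for bipartite multigraphs, the positive and negative parts of $L$ are each a sum of $\Delta$ zero-one matrices with at most one nonzero entry in every row and column. Take these as $S_1,\ldots,S_{2\Delta}$.
\end{proof}

\section{Hardness of approximating the critical risk sensitivity}\label{sec:NP}

The gap $\eps^5$ in Theorem~\ref{th:emb} does not depend on the dimensions. A constant gap thus requires hard LMIs of bounded width and norm that remain hard at a constant tolerance. We use two known facts.

First, there are constants $\Delta$ and $\gamma_0>0$ for which the following is NP-hard \cite{PY,ALMSS}. Given a graph with $n$ vertices and degrees at most $\Delta$, and an integer $k>0$, distinguish the case where some vertex cover has at most $k$ vertices from the case where every cover has more than $k+\gamma_0n$.

Second, $\mathrm{SL}_3(\mZ)$ has Kazhdan's property (T) \cite{BHV}. That is, there is a constant $\kappa_0$ with the following property. In every unitary representation, the distance from a vector to the invariant subspace is at most $\kappa_0$ times its largest displacement under the six elementary generators.

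\begin{theorem}\label{th:NP}
There is a constant $\gamma\in(0,1)$ such that it is NP-hard to distinguish plants that are strongly feasible at $\theta=1$ from plants that are strongly infeasible at every $\theta\geq1-\gamma$. This holds for PR plants with Hurwitz $A$ whose matrix entries belong to a fixed finite set of rational numbers.
\end{theorem}

\begin{proof}
Take an instance of the vertex cover problem. By passing to two disjoint copies of the graph, assume that $k$ is even. Fix $\tau\leq\frac13$, with $1/\tau$ an integer, such that $9(3\kappa_0+7)^2\tau^2\leq\gamma_0$.

Choose a prime $p=O(n)$ with $\sd:=p^2+p+1\geq\max(2n,\tau^{-2})$. The group $\mathrm{SL}_3(\mZ)$ acts doubly transitively on the $\sd$ points of the projective plane over $\mathbb F_p$. Let $U_1,\ldots,U_6$ be the permutation matrices of its generators.

Take a Sylvester--Hadamard matrix whose order lies in $(\sd/2,\sd]$. For $1\leq j\leq n$, let $X_j$ be the diagonal matrix of order $\sd$ formed from its $j$th row padded with ones. For $i\ne j$, the matrices $X_i$, $X_j$ differ in more than $\sd/4$ places. In the Frobenius norm, this gives
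\begin{equation}\label{had}
\|I-X_iX_j\|_{\rm F}^2\geq\sd .
\end{equation}
Let $X:=\diag(X_1,\ldots,X_n)$, and let $L$ be the negative of the edge-vertex incidence matrix. Consider the following LMI for $P$ of order $n\sd$, partitioned into blocks of order $\sd$:
\[
P\preceq I,\qquad\cS_L(P)\preceq-I,\qquad\pm(P-UPU^\rT)\preceq0\quad\text{for }U=X,\ I_n\ox U_1,\ldots,I_n\ox U_6 .
\]
Its width is bounded, and its coefficients have norms at most one. Apply Theorem~\ref{th:emb} with $M=2$ and with $k\sd$ in place of $k$. Then $\eps$ is a constant, and the entries of the plant come from a fixed finite set. Put $\gamma:=\eps^5$.

Suppose some cover has at most $k$ vertices, and let $\chi$ be its indicator vector. Then $P=\diag(\chi)\ox I_\sd$ solves the LMI and equals $R^\rT R$ for a real $R$ with $k\sd$ rows. By Theorem~\ref{th:emb}(c), the plant is strongly feasible at $\theta=1$.

Conversely, suppose the plant is not strongly infeasible at some $\theta\geq1-\gamma$. By Lemma~\ref{lem:crit}(i) and Theorem~\ref{th:emb}(a), some $P\succeq0$ of rank at most $k\sd$ satisfies the LMI up to $\tau I$. In particular, $\|P\|\leq2$ and $\|P-UPU^\rT\|_{\rm F}\leq\beta:=\tau\sqrt{n\sd}$ for the seven matrices $U$.

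By property (T), $P$ is within $\kappa_0\beta$ of its group average in the Frobenius norm. Let $\Pi$ be the projection onto the constant vectors in $\mR^\sd$. By double transitivity, the average has the form $P'\ox(I-\Pi)+P''\ox\Pi$, where $0\preceq P',P''\preceq2I_n$. It differs from $P'\ox I$ by $\|P''-P'\|_{\rm F}\leq2\sqrt n\leq2\beta$. Thus $\|P-P'\ox I\|_{\rm F}\leq(\kappa_0+2)\beta$, and (\ref{had}) gives
\[
\Big(\sd\sum_{i\neq j}|P'_{ij}|^2\Big)^{1/2}\leq\|P'\ox I-X(P'\ox I)X\|_{\rm F}\leq(2\kappa_0+5)\beta .
\]
Hence $P$ is within $(3\kappa_0+7)\beta$ of the subspace of matrices $\diag(p_1,\ldots,p_n)\ox I_\sd$. The nearest point of this subspace has $p_j=\Tr P_{jj}/\sd$.

For every edge $ij$, the LMI gives $p_i+p_j\geq1-\tau\geq\frac23$. Therefore $\mathcal C:=\{j:p_j\geq\frac13\}$ is a vertex cover. The nearest point has $|\mathcal C|\sd$ eigenvalues not less than $\frac13$, while $P$ has rank at most $k\sd$. By the Eckart--Young theorem,
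\[
\tfrac19(|\mathcal C|-k)\,\sd\leq(3\kappa_0+7)^2\tau^2n\sd .
\]
Thus $|\mathcal C|\leq k+\gamma_0n$, which completes the reduction.
\end{proof}

Consequently, unless P${}={}$NP, no polynomial-time algorithm returns a number between $\theta_*$ and $(1+\gamma)\theta_*$ for every plant. Nor can one approximate the optimal cost within any finite factor, since that cost is finite in one case of the theorem and infinite in the other.

\section{Joint control of independent plants}\label{sec:copies}

From now on the tolerance may depend on the instance, which allows a simpler way to make $P$ nearly block diagonal. Let $L$ be as in Lemma~\ref{lem:lin}, and let $\beta(t):=(1-t)\beta^{(0)}+t\beta^{(1)}$ with $\beta^{(0)},\beta^{(1)}\in\mZ^m$. With $X:=\diag(1,\ldots,n)$, consider the LMI
\begin{equation}\label{sparse}
P\preceq I,\qquad2\begin{bmatrix}0&XP-PX\\PX-XP&0\end{bmatrix}\preceq0,\qquad\cS_L(P)\preceq\diag\,\beta(t).
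\end{equation}
The middle block has width two. Its coefficients are $[X\ I]^\rT$ and $[I\ {-X}]^\rT$ with the positive sign, and $[X\ {-I}]^\rT$ and $[I\ X]^\rT$ with the negative sign. Thus (\ref{sparse}) has width $\Delta+3$.

The \emph{plant of the system $Lp\leq\beta(t)$ with parameters $(k,\tau)$} is the plant given by Theorem~\ref{th:emb} for (\ref{sparse}), with $\tau/n$ in place of $\tau$. An equation is written as two inequalities.

\begin{lemma}\label{lem:sparse}
\begin{enumerate}
\item[(i)] Let $P\succeq0$ have order $nq$ and rank at most $kq$, and let it satisfy (\ref{sparse}) up to $\frac\tau nI$. Then its diagonal blocks $P_1,\ldots,P_n$ satisfy $\sum_jL_{ij}P_j\preceq(\beta_i(t)+\tau)I_q$ for all $i$. Together they have at most $kq$ eigenvalues greater than $\tau$.
\item[(ii)] If $0\preceq P_j\preceq I_q$ and $\sum_jL_{ij}P_j\preceq\beta_i(t)I_q$ for all $i$, then $\diag(P_1,\ldots,P_n)$ satisfies (\ref{sparse}).
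\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the middle block of (\ref{sparse}) gives $\|XP-PX\|\leq\tau/n$. This commutator has the blocks $(i-j)P_{ij}$, so $\|P-\diag(P_1,\ldots,P_n)\|\leq\tau$. Weyl's inequality gives the eigenvalue count. The other assertions follow from Lemma~\ref{lem:lin}.
\end{proof}

\begin{theorem}\label{th:two}
There is a stable PR plant which is strongly infeasible at $\theta=1$, while two copies of it are strongly feasible at $\theta=1$.
\end{theorem}

\begin{proof}
Take the plant of the system
\[
p_j+p_{j+4}=1\quad(1\leq j\leq4),\qquad2(p_1+p_2+p_3)=3,
\]
with $k=4$ and $\tau=\frac1{14}$. Suppose one copy is not strongly infeasible. By Theorem~\ref{th:emb}(a) and Lemma~\ref{lem:sparse}(i), some $p_j\geq0$ satisfy these equations within $\tau$, and at most four of them exceed $\tau$. Each pair $(p_j,p_{j+4})$ contains a member exceeding $\tau$, so its other member is at most $\tau$. Hence every $p_j$ is within $2\tau$ of $0$ or $1$. Then $3$ is within $13\tau<1$ of an even integer, which is false.

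For $q=2$, let $P_1,P_2,P_3$ be the orthogonal projections onto three lines in $\mR^2$ at mutual angles of $60^\circ$. Their sum is $\frac32I_2$. Put $P_4:=P_1$ and $P_{j+4}:=I_2-P_j$. The real matrix $\diag(P_1,\ldots,P_8)$ has rank $8=kq$, so Lemma~\ref{lem:sparse}(ii) and Theorem~\ref{th:emb}(c) apply.
\end{proof}

For classical plants, one could absorb the second copy into the controller and discard its share of the cost. That argument fails here. The two shares need not commute under a joint controller, and the exponential is not operator monotone.

We next use $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, in the synchronous form of \cite[Theorem~1.1]{BCV}. A game consists of finite sets $\mathcal X$ of questions and $\mathcal A$ of answers, a probability distribution $\pi$ on $\mathcal X^2$, and a set $\mathcal B$ of losing tuples $(i,\alpha,j,\alpha')$ with $\pi(i,j)>0$. A strategy of dimension $q$ is a family of orthogonal projections $E_{i\alpha}$ on $\mathbb C^q$ with $\sum_\alpha E_{i\alpha}=I_q$ for every $i\in\mathcal X$. Its loss is
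\[
\frac1q\sum_{(i,\alpha,j,\alpha')\in\mathcal B}\pi(i,j)\,\Tr(E_{i\alpha}E_{j\alpha'}).
\]
The cited theorem computes a game from a Turing machine. If the machine halts, some strategy has zero loss. Otherwise, every strategy of every finite dimension has loss at least $\frac12$.

\begin{theorem}\label{th:undec}
There is an algorithm which maps a Turing machine to a stable PR plant with rational matrices and a rational number $\gamma>0$, with the following properties. If the machine halts, then $q$ copies are strongly feasible at $\theta=1$ for some $q$. Otherwise, $q$ copies are strongly infeasible for every $q$ and every $\theta\geq1-\gamma$.

In particular, it is undecidable whether some number of copies of a plant has an admissible controller at $\theta=1$, or a stabilizing controller with a finite QEF growth rate. No algorithm approximates $\sup_q\theta_*(q\text{ copies})$ to a prescribed accuracy for all plants.
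\end{theorem}

\begin{proof}
Add a question of probability zero if necessary, so that $k:=|\mathcal X|$ is even. Take the plant of the system
\[
\sum_\alpha p_{i\alpha}=1\quad(i\in\mathcal X),\qquad p_{i\alpha}+p_{j\alpha'}\leq1\quad((i,\alpha,j,\alpha')\in\mathcal B),
\]
with this $k$ and $\tau:=\frac1{20}(|\mathcal A|+1)^{-3}$. Put $\gamma:=\eps^5$.

A strategy with zero loss has $E_{i\alpha}E_{j\alpha'}=0$, and hence $E_{i\alpha}+E_{j\alpha'}\preceq I$, for all losing tuples. By doubling the dimension, we may assume that the projections are real, of order $q$. Their ranks sum to $kq$. Lemma~\ref{lem:sparse}(ii) and Theorem~\ref{th:emb}(c) give strong feasibility.

Conversely, suppose $q$ copies are not strongly infeasible at some $\theta\geq1-\gamma$. Let $P_{i\alpha}$ be the blocks given by Theorem~\ref{th:emb}(a) and Lemma~\ref{lem:sparse}(i). Write the spectral part of $P_{i\alpha}$ above $\tau$ as $B_{i\alpha}B_{i\alpha}^*$, with one column for each eigenvalue. Let $B_i$ be the matrix formed by placing the $B_{i\alpha}$ side by side. Then
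\[
\|B_iB_i^*-I_q\|\leq\tau':=(|\mathcal A|+1)\tau<1 .
\]
Each $B_i$ thus has at least $q$ columns. There are at most $kq$ columns in total, so each $B_i$ is square.

The unitary polar factor $U_i$ of $B_i$ satisfies $\|U_i-B_i\|\leq\tau'$. Partition it in the same way and put $E_{i\alpha}:=U_{i\alpha}U_{i\alpha}^*$. This is a strategy, and
\[
\|E_{i\alpha}-P_{i\alpha}\|\leq\tau'(2+\tau')+\tau\leq4\tau'.
\]
For a losing tuple, it follows that $E_{i\alpha}+E_{j\alpha'}\preceq(1+9\tau')I$. Compression by $E_{i\alpha}$ gives $\Tr(E_{i\alpha}E_{j\alpha'})\leq9\tau'q$. The loss is therefore at most $9\tau'|\mathcal A|^2<\frac12$, so the machine halts.
\end{proof}

\section{Controller order under the spectral constraint}\label{sec:order}

We now return to a single plant and let the LMI vary with the frequency. The results of this section concern admissibility only. Truncation to $[0,T]$ does not preserve the product $R^*R$ when $R$ is not constant, so the proof of Theorem~\ref{th:emb}(c) does not extend. Boundary effects may make $\Xi_{\theta,T}$ infinite for the controllers constructed below, and we make no claim about their finite-horizon moments.

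A \emph{$k$-path} in a graph is a sequence of vertex covers, each with at most $k$ vertices, in which consecutive covers differ by one vertex.

\begin{lemma}\label{lem:path}
Let $\mathcal C_0$, $\mathcal C_1$ be vertex covers with at most $k$ vertices in a graph of bounded degree with $n$ vertices. One can construct in polynomial time a stable PR plant with rational matrices and $O(n)$ variables which has an admissible controller at $\theta=1$ if and only if a $k$-path joins $\mathcal C_0$ to $\mathcal C_1$. An admissible controller of order $\nu$ yields a $k$-path on which each vertex changes its membership at most $2\nu+2$ times.
\end{lemma}

\begin{proof}
We may assume $1\leq k\leq n$. If $k$ is odd, add an isolated vertex with a loop, include it in both covers, and increase $k$ by one. Take the plant of the system
\begin{equation}\label{pathsys}
p_i+p_j\geq1\ \ (ij\text{ an edge}),\qquad p_j\geq1-3t\ \ (j\in\mathcal C_0),\qquad p_j\geq3t-2\ \ (j\in\mathcal C_1),
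\end{equation}
with this $k$ and $\tau=\frac1{10}$. The width of the LMI is bounded and $M=O(n)$, so the construction takes polynomial time.

Suppose there is an admissible controller of order $\nu$. Let $p_j(v)$ be the diagonal entries of $P(v)$ from Theorem~\ref{th:emb}(a), and put $\mathcal C(v):=\{j:p_j(v)\geq\frac14\}$ for $0\leq v\leq2$. By Lemma~\ref{lem:sparse}(i), $\mathcal C(v)$ is a cover with at most $k$ vertices. Since $t(0)=0$ and $t(2)=\frac45$, we also have $\mathcal C(0)\supseteq\mathcal C_0$ and $\mathcal C(2)\supseteq\mathcal C_1$.

Each $p_j$ is a strictly proper rational function of $v^2$ of degree at most $\nu$. It therefore equals $\frac14$ at no more than $\nu$ points of $[0,2]$. Between such points, $\mathcal C(v)$ is constant. At such a point, it contains its values on the adjacent intervals, by continuity. Thus, in the list formed by $\mathcal C_0$, the successive values of $\mathcal C(v)$, and $\mathcal C_1$, any two consecutive covers are nested. Adding or deleting one vertex at a time gives the required $k$-path.

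Conversely, take a $k$-path. Assign distinct rows in $\{1,\ldots,k\}$ to the vertices of $\mathcal C_0$. A vertex takes a free row when it enters the cover and releases the row when it leaves. Perform the steps of the path on consecutive subintervals of $[\frac13,\frac23]$. Define continuous functions $f_{ij}$ on $[0,1]$ as follows: $f_{ij}=1$ while vertex $j$ holds row $i$, it changes linearly between $0$ and $1$ during a step in which $j$ takes or releases that row, and it vanishes otherwise. For each $i$ and $t$, at most one $f_{ij}(t)$ is nonzero. The numbers $p_j(t):=\sum_if_{ij}(t)$ lie in $[0,1]$ and satisfy (\ref{pathsys}).

Approximate each $f_{ij}$ uniformly by a polynomial $\tilde f_{ij}$ that is positive on $[0,1]$. By scalar spectral factorization, $\tilde f_{ij}(t(v))=|R_{ij}(iv)|^2$ for a proper stable real-rational $R_{ij}$. For $j\neq l$, the entry $(R^*R)_{jl}$ is bounded in modulus by $\sum_i(\tilde f_{ij}\tilde f_{il})^{1/2}$. Hence $R(iv)^*R(iv)$ tends to $\diag(p_j(t(v)))$ uniformly in $v$ as the approximation improves. Lemma~\ref{lem:sparse}(ii) and Theorem~\ref{th:emb}(b) give an admissible controller.
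\end{proof}

\begin{theorem}\label{th:order}
\begin{enumerate}
\item[(i)] It is PSPACE-hard to decide whether a stable PR plant with rational matrices has an admissible controller at $\theta=1$.
\item[(ii)] For every $n\geq2$, there is such a plant with $O(n)$ variables which has admissible controllers at $\theta=1$, all of them of order at least $(2^n-8)/7$.
\end{enumerate}
\end{theorem}

\begin{proof}
Wrochna \cite[Proposition~5]{Wr} proved that the following problem is PSPACE-complete on graphs of bounded bandwidth, and hence of bounded degree. Given two maximum independent sets, decide whether they are joined by a sequence of such sets in which one vertex is exchanged at each step. Their complements are minimum covers, of size $k-1$ say, and such a sequence exists exactly when a $k$-path joins them. Lemma~\ref{lem:path} gives (i).

For (ii), take the vertices $(j,z)$ with $1\leq j\leq n$ and $z\in\mZ_7$, keeping only $z\in\{-1,0,1\}$ when $j=1$. Join any two vertices with the same $j$. Join $(j,z)$ to $(j+1,z')$ unless $z'-2z\in\{-1,0,1\}$ modulo $7$. The degrees are bounded.

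The maximum independent sets are the sequences $(z_1,\ldots,z_n)$ whose digits $\alpha_j\equiv z_j-2z_{j-1}$ lie in $\{-1,0,1\}$, where $z_0:=0$. Every digit string occurs exactly once. Let $k$ exceed the size of a minimum cover by one. Then a $k$-path amounts to changing one $z_j$ at a time.

Changing $z_n$ changes $\alpha_n$ arbitrarily. Changing $z_j$ with $j<n$ changes only $\alpha_j$ and $\alpha_{j+1}$, by amounts $\delta$, $\delta'$ with $2\delta+\delta'\equiv0$ modulo $7$. Since $|2\delta+\delta'|\leq6$, the possible moves of this kind are exactly those with $2\delta+\delta'=0$.

The constant strings $(-1,\ldots,-1)$ and $(1,\ldots,1)$ are connected, by induction on their length. Indeed, for $\alpha=-1,0$,
\[
(\alpha,-1,\ldots,-1)\to(\alpha,1,\ldots,1)\to(\alpha+1,-1,1,\ldots,1)\to(\alpha+1,-1,\ldots,-1).
\]
The middle arrow is one move, and the other two apply the induction hypothesis to a suffix. One more application takes $(1,-1,\ldots,-1)$ to $(1,\ldots,1)$. By Lemma~\ref{lem:path}, the plant for these two strings has an admissible controller.

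The sum $\sum_j2^{n-j}\alpha_j$ must increase by $2(2^n-1)$ along any connecting path. It changes only when $z_n$ changes, and then by at most $2$. The seven vertices $(n,z)$ therefore undergo at least $2(2^n-1)$ changes of membership in total. Lemma~\ref{lem:path} gives $7(2\nu+2)\geq2(2^n-1)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that the finiteness condition for the quadratic-exponential cost can express rank-constrained matrix inequalities, even for stable plants and linear time-invariant coherent controllers of unrestricted order. As a result, the critical risk sensitivity is NP-hard to approximate within a constant factor. It can increase when independent copies of a plant are controlled jointly, and its supremum over the number of copies is uncomputable. The frequency-domain problem is PSPACE-hard and has no polynomial bound on the controller order.

These are worst-case results. The constant $\gamma$ in Theorem~\ref{th:NP} is small and has not been optimized. The results do not exclude efficient synthesis well below the critical risk sensitivity or for special classes of plants, and they say nothing about nonlinear or time-varying controllers.

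\appendix

\section{Finite-horizon exponential moments}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
The matrix in (\ref{spec}) is similar to $g(\theta\Psi)^{-1/2}\Phi\,g(\theta\Psi)^{-1/2}$, and $g(\theta\Psi)$ is bounded uniformly in $\lambda$. This gives (ii) and shows that (\ref{spec}) implies (\ref{weak}).

For the rest, we follow the randomization argument of \cite[Sections~4--7]{VPJ21}, allowing $\cL_T$ to have a kernel. Put
\[
\cM:=\theta\,g(\theta\cL_T)^{-1/2}\cP_T\,g(\theta\cL_T)^{-1/2}.
\]
The operator $\cL_T$ is real, compact and skew-adjoint. Choose a real orthonormal basis consisting of a basis of its kernel and of pairs on which it acts as $\omega_j\bJ$ with $\omega_j>0$. Then $\int_0^TZ^\rT Z\,\rd t$ is the sum of the squared coefficients of $Z$ in this basis. When grouped into pairs and single kernel terms, the summands are nonnegative and commute.

A pair of coefficients $\zeta_1,\zeta_2$ with $[\zeta_1,\zeta_2]=2i\omega_j$ satisfies \cite[Lemma~5.1 and Appendix~A]{VPJ21}
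\[
\mathrm e^{\theta(\zeta_1^2+\zeta_2^2)/2}=\frac1{\cosh(\theta\omega_j)}\,
\mathbf M\exp\Big(\sqrt{\theta/g(i\theta\omega_j)}\,(\alpha_1\zeta_1+\alpha_2\zeta_2)\Big),
\]
where $\mathbf M$ averages over independent standard normal variables $\alpha_1,\alpha_2$. A kernel coefficient satisfies $\mathrm e^{\theta\zeta^2/2}=\mathbf M\,\mathrm e^{\sqrt\theta\alpha\zeta}$. In the Gaussian state, $\mathbf E\exp\int_0^Tf^\rT Z\,\rd t=\mathrm e^{\langle f,\cP_Tf\rangle/2}$ for real $f$.

By Tonelli's theorem, the exponential moment of a finite partial sum is
\[
\Big(\prod_j\cosh(\theta\omega_j)\Big)^{-1}\det(I-\cM')^{-1/2}
\]
if $\|\cM'\|<1$, and is infinite otherwise. Here $\cM'$ is the corresponding finite compression of $\cM$. By monotone convergence, $\Xi_{\theta,T}=\infty$ if $\|\cM\|>1$, while
\[
\ln\Xi_{\theta,T}\leq\frac{\Tr\cM}{2(1-\|\cM\|)}\leq\frac{\theta T\,\mathbf E(Z(0)^\rT Z(0))}{2(1-\|\cM\|)}\qquad\text{if }\|\cM\|<1 .
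\]
Under the hypothesis of (iii), $1-\|\cM\|\geq\varkappa/(1+\theta\sup_\lambda\|\Psi(\lambda)\|)$ for all $T$, by (\ref{g1}). This proves (iii).

Finally, if $\Xi_{\theta,T}<\infty$, then $\|\cM\|\leq1$, that is, $\theta\cP_T\preceq g(\theta\cL_T)$. Shift the interval to $[-T/2,T/2]$ and extend $\cP_T$, $\cL_T$ by zero to $L^2(\mR)$. They are uniformly bounded and converge strongly to the multipliers $\Phi$, $\Psi$ as $T\to\infty$. By polynomial approximation of $g$ on a segment of the imaginary axis, $g(\theta\cL_T)$ converges strongly to the multiplier $g(\theta\Psi)$. Passing to the limit and using continuity in $\lambda$ gives (\ref{weak}).
\end{proof}

\section{Realization of passive controllers}\label{app:B}

The following is the standard lossless extension for annihilation-operator systems; see \cite{MP}.

\begin{lemma}\label{lem:pass}
Let $H$ be strictly proper, stable and real-rational, with $HJ=JH$ and $\|H\|_\infty<1$. Then $H$ is the transfer function from $y$ to $\eta$ of a controller with Hurwitz $a$ and $HH^*+H_\omega H_\omega^*=I$ on the imaginary axis. If $(s+1)H(s)$ is constant, the order can be taken equal to the number of rows of $H$.
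\end{lemma}

\begin{proof}
We have $H=\left[\begin{smallmatrix}H_1&-H_2\\H_2&H_1\end{smallmatrix}\right]$, which is unitarily equivalent to $\diag(H_1+iH_2,H_1-iH_2)$. Take a complex realization $H_1+iH_2=c(sI-a)^{-1}e$ with Hurwitz $a$. In the special case of the lemma, start from $a=-I$ and $c=I$. By the strict bounded real lemma, a change of coordinates makes
\[
\Lambda:=-(a+a^*+ee^*+c^*c)\succ0 .
\]
Put $b:=[-c^*\ \ \Lambda^{1/2}]$ and $d:=[I\ \ 0]$. Then $a+a^*+bb^*+ee^*=0$ and $c+db^*=0$.

Replace each complex matrix with its real form, which commutes with $J$. The two identities then give (\ref{PR2}) with $\Theta_2=J$. They also give $HH^*+H_\omega H_\omega^*=I$, by the calculation leading to (\ref{HJH}) with $I$ in place of $J$ and $\Theta_2$.
\end{proof}

\end{document}
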